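\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mG}{\boldsymbol{\Gamma}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mV}{\mathbf{V}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\hX}{\hat{\mathbf{X}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
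\newcommand{\tti}{2\to\infty}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{\textbf{An elementary proof of consistency for the spectral test of
differences between layers in dynamic multiplex networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Baum, Sanna Passino and Gandy proposed a spectral test of whether the layers of
a dynamic multiplex network have the same latent positions, and showed that its
Type-I error tends to zero and its power tends to one. Their proof imports a
two-to-infinity norm bound for the embedding, and bounds on an alignment
matrix, from an earlier paper. We give a short, self-contained proof of both
testing theorems and of the norm bound itself. It rests on the eigenvector
equation for the Gram matrix of the unfolded adjacency matrix, read one row at
a time. The testing theorems then need only Weyl's inequality and a variance
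calculation, and the norm bound additionally needs the scalar Hoeffding
inequality. No matrix concentration inequality, subspace perturbation theorem,
Procrustes alignment or leave-one-out construction is used. The same argument
shows that every positive critical value is asymptotically valid, and gives
finite-sample error bounds for any number of layers and time points.
\end{abstract}

\section{Introduction}

Many networks record several kinds of relation among the same nodes at a series
of time points. Before these relations are pooled or modeled separately, one
would like to know whether they really differ. \citet{baum2025} address this
question with a test built on the doubly unfolded adjacency spectral embedding
\citep[DUASE;][]{baum2024}. Their main result is that the test is consistent as
the number of nodes grows: the rejection probability tends to $0$ under the
null hypothesis (their Theorem~3.1), and to $1$ under sufficiently separated
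alternatives (their Theorem~3.2).

Most of the work behind that result is done elsewhere. Both statements are
deduced from a uniform bound on the rows of the estimation error (their
Theorem~3.3), obtained by adapting the proof of Theorem~1 of \citet{baum2024}.
Proposition~12 of the same paper is then needed to control the matrix which
aligns the estimate with the truth.

In this work, we prove all three theorems from two short lemmas, one algebraic
and one probabilistic. The only results quoted are the inequalities of Weyl,
Markov and Hoeffding, and the last of these is not needed for the testing
theorems. No hypothesis is added and no conclusion is weakened.

Section~\ref{sec:background} reviews earlier arguments and identifies the ideas
that we borrow. The model is recalled in Section~\ref{sec:problem}.
Section~\ref{sec:methods} explains the method and states the results, and
Appendix~\ref{sec:proofs} contains the complete proofs.

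\subsection{Background and related literature}
\label{sec:background}

\subsubsection{Spectral tests for graphs}

\citet{tang2017} compare two random dot product graphs by embedding each one
and measuring the distance between the embeddings after an optimal rotation.
Embedding the graphs jointly removes the rotation from the statistic.
\citet{jones2020} use an unfolded embedding in this way for two graphs, and
\citet{baum2025} treat any fixed number of layers observed over time.
\citet{liu2026} test for changes between layers under a different latent space
model.

\subsubsection{Error bounds for latent position estimates}

Row-wise bounds for network embeddings are usually proved by comparing sample
and population singular vectors. The short proof of \citet{lyzinski2014}
combines spectral norm concentration with perturbation bounds for eigenvalues
and eigenvectors. It requires distinct eigenvalues and gives the rate
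$n^{-1/2}\log n$ for dense graphs, whereas $n^{-1/2}\sqrt{\log n}$ is needed
here. Later approaches use Procrustes decompositions \citep{cape2019} or
leave-one-out constructions \citep{abbe2020}. For unfolded embeddings,
\citet{jones2020} align the estimate in two stages, one orthogonal and one
general linear, as do \citet{corneck2026} for DUASE applied to point processes.
These methods also reach sparse graphs and limit distributions, which the
theorems considered here do not involve.

Our two ingredients are older. The first is the entrywise concentration of the
Gram matrix of an adjacency matrix, due to \citet{rohe2011} for the Laplacian
and to \citet{sussman2012} in the form we use. Those authors sum over all
entries and apply the Davis--Kahan theorem to obtain Frobenius norm bounds.
Lemma~\ref{lem:gram} is their calculation, summed over a single row. The second
is the identity~\eqref{eq:identity} below. Up to scaling, it is the standard
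starting point for principal components in approximate factor models
\citep{bai2002,bai2003}, where it has also been used for uniform bounds
\citep{fan2013}.

The closest argument to ours is that of \citet{bai2020}, who trace the
alignment matrix to work of Stock and Watson. They split the remainder in the
identity into three terms to obtain mean square consistency, and they identify
the limit of the alignment matrix assuming distinct eigenvalues. Our
contribution is to combine the two ingredients so that these steps disappear.
The remainder is left as one term, whose rows are controlled directly by the
Gram matrix estimate, and the alignment matrix is inverted by a single triangle
inequality.

\section{Problem setting}
\label{sec:problem}

We write $[n]=\{1,\dots,n\}$. For a matrix $\mM$, let $\mM_u$ be its row $u$,
$\sigma_\ell(\mM)$ its $\ell$-th largest singular value, $\norm{\mM}$ its
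spectral norm and $\norm{\mM}_F$ its Frobenius norm. Vectors carry the
Euclidean norm, and $\norm{\mM}_{\tti}=\max_u\norm{\mM_u}$. The network has $n$
nodes, $K$ layers and $T$ time points.

\begin{definition}[Dynamic multiplex random dot product graph;
\citealp{baum2024,baum2025}]
\label{def:model}
Stack deterministic $n\times d$ matrices $\mX^1,\dots,\mX^K$ vertically to form
$\mX\in\mathbb{R}^{nK\times d}$, and likewise $\mY^1,\dots,\mY^T$ to form
$\mY\in\mathbb{R}^{nT\times d}$. Suppose that $\mP=\mX\mY^\intercal$ has
entries in $[0,1]$, and denote its $n\times n$ blocks by $\mP^{k,t}$. A random
matrix $\mA\in\{0,1\}^{nK\times nT}$ with blocks $\mA^{k,t}$ follows the model
$\mathrm{DMPRDPG}(\mX,\mY)$ if the variables
\[
\mA^{k,t}_{i,j}\sim\mathrm{Bernoulli}(\mP^{k,t}_{i,j}),
\qquad k\in[K],\ t\in[T],\ i\neq j,
\]
are independent.
\end{definition}

The diagonal entries of the blocks may be arbitrary elements of $\{0,1\}$. Our
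proofs use only that the families $(\mA^{k,t}_{i,j},\mA^{k,t}_{j,i})_{k,t}$
attached to distinct unordered pairs $\{i,j\}$ are independent. They therefore
also cover undirected graphs, and any dependence across layers and times among
the edges joining a given pair of nodes.

\begin{definition}[DUASE; \citealp{baum2024}]
\label{def:duase}
Let $\mD=\mathrm{diag}\{\sigma_1(\mA),\dots,\sigma_d(\mA)\}$, and let the
orthonormal columns of $\mU$ and $\mV$ be corresponding left and right singular
vectors of $\mA$. The left and right embeddings are $\hX=\mU\mD^{1/2}$ and
$\hat{\mY}=\mV\mD^{1/2}$.
\end{definition}

We observe $\mA_n\sim\mathrm{DMPRDPG}(\mX_n,\mY_n)$ and let $n\to\infty$. As in
\citet{baum2025}, the dimension $d$ is known, and $K$, $T$ and $d$ are fixed
(except in Section~\ref{sec:finite}). The null hypothesis is
\[
H_0^n:\ \mX_n^1=\dots=\mX_n^K .
\]
The subscript $n$ is dropped when no confusion can arise.

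\section{Methods and results}
\label{sec:methods}

For $\mZ\in\mathbb{R}^{nK\times d}$ with $n\times d$ blocks
$\mZ^1,\dots,\mZ^K$, we measure the spread between layers by
\[
s(\mZ)=\frac1K\sum_{k=1}^K\norm{\mZ^k-\bar{\mZ}}_F,
\qquad \bar{\mZ}=\frac1K\sum_{k=1}^K\mZ^k .
\]
The test of \citet{baum2025} rejects $H_0^n$ when
$\psi_n=s(\hX_n)/\sqrt{\log n}$ exceeds a constant $C$.

Our analysis is based on the matrix
\[
\mG=\mA\mA^\intercal-\mP\mP^\intercal\in\mathbb{R}^{nK\times nK}.
\]
Since $\mA\mA^\intercal\mU=\mU\mD^2$ and $\mP=\mX\mY^\intercal$, whenever $\mD$
is invertible we have
\begin{equation}
\label{eq:identity}
\hX=(\mP\mP^\intercal+\mG)\,\mU\mD^{-3/2}
=\mX\underbrace{\mY^\intercal\mP^\intercal\mU\mD^{-3/2}}_{\mW}
+\underbrace{\mG\,\mU\mD^{-3/2}}_{\mR}.
\end{equation}

To see why this helps, compare it with the usual equation
$\hX=\mA\mV\mD^{-1/2}$, whose remainder is $(\mA-\mP)\mV\mD^{-1/2}$. Both $\mD$
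and the squared length of a row of $\mA-\mP$ are of order $n$, so multiplying
norms bounds a row of that remainder only by a constant. To do better, one must
deal with the dependence between $\mV$ and $\mA-\mP$. In~\eqref{eq:identity}, a
row of $\mG$ has length $O(n\sqrt{\log n})$ and $\mD^{-3/2}$ is of order
$n^{-3/2}$. Multiplying norms already gives the required rate, and all that we
need to know about $\mU$ is that its columns are orthonormal.

\subsection{Key results}

The following are the assumptions of \citet{baum2025}.

\begin{assumption}[Singular values]
\label{ass:sv}
The nonzero singular values of $\mP_n$ are distinct, and
$\sigma_\ell(\mP_n)=\Theta(n)$ for each $\ell\in[d]$.
\end{assumption}

\begin{assumption}[Gram matrices]
\label{ass:gram}
Both $n^{-1}\mX_n^\intercal\mX_n$ and $n^{-1}\mY_n^\intercal\mY_n$ have
positive definite limits.
\end{assumption}

We use them only through one immediate consequence: there are constants
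$a,b>0$ such that, for all large $n$,
\begin{equation}
\label{eq:scale}
\sigma_d(\mP_n)\ge a\,n\sqrt{KT},\qquad \norm{\mX_n}\le b\sqrt{nK}.
\end{equation}
Neither distinctness nor convergence plays any further role. The next three
theorems are numbered as in \citet{baum2025}.

\begin{theorem}[Level]
\label{thm:level}
Suppose that Assumptions~\ref{ass:sv} and~\ref{ass:gram} hold, or
just~\eqref{eq:scale}, and that $H_0^n$ is true for each $n$. Then
$\Prob(\psi_n>C)\to0$ for every $C>0$.
\end{theorem}

\begin{theorem}[Power]
\label{thm:power}
Suppose that Assumptions~\ref{ass:sv} and~\ref{ass:gram} hold, or
just~\eqref{eq:scale}, and that $s(\mX_n)/\sqrt{\log n}\to\infty$. Then
$\Prob(\psi_n>C)\to1$ for every $C>0$.
\end{theorem}

The original form of Theorem~\ref{thm:level} asserts only that some $C$ works.
The proofs, in Sections~\ref{sec:proof-level} and~\ref{sec:proof-power}, do not
pass through a two-to-infinity norm bound. That bound nevertheless follows from
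the same two lemmas, with the original rate and with overwhelming probability,
as we show in Section~\ref{sec:proof-tti}.

\begin{theorem}[Two-to-infinity norm bound]
\label{thm:tti}
Suppose that Assumptions~\ref{ass:sv} and~\ref{ass:gram} hold, or
just~\eqref{eq:scale}. There are random invertible $d\times d$ matrices $\mQ_n$
such that, for every $\gamma>0$ and all sufficiently large $n$, with
probability at least $1-n^{-\gamma}$,
\[
\frac1K\sum_{k=1}^K\norm{\hX_n^k\mQ_n-\mX_n^k}_{\tti}
\le\norm{\hX_n\mQ_n-\mX_n}_{\tti}
\le\frac{8b}{a^2}\sqrt{\frac{(1+\gamma)\log n}{n}} .
\]
\end{theorem}

\subsection{Finite-sample error bounds}
\label{sec:finite}

All constants in the proofs are explicit, which gives the following statement
with no further work (\emph{cf.} Section~\ref{sec:proof-finite}).

\begin{corollary}
\label{cor:finite}
Let $n\ge8$, let $K$, $T$ and $d$ be arbitrary, and assume~\eqref{eq:scale}.
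For $c>0$, consider the test which rejects when $(K/T)^{1/4}s(\hX)>c$. Its
Type-I error, and its Type-II error whenever $s(\mX)>4bc/\sqrt a$, are at most
\[
\frac{64}{a^4n}+\frac{16}{a^3c^2}.
\]
\end{corollary}

Thus $\sqrt{\log n}$ can be replaced, in the statistic and in the separation
condition together, by any sequence tending to infinity. \citet{baum2025}
expected their theory to extend to $K$ and $T$ of order $\log n$. With the
factor $(K/T)^{1/4}$ in the statistic, no restriction on their growth is
needed, provided that~\eqref{eq:scale} holds with fixed $a$ and $b$. This is
the case when the eigenvalues of $(nK)^{-1}\mX^\intercal\mX$ and
$(nT)^{-1}\mY^\intercal\mY$ stay bounded away from zero and infinity.

\section{Conclusion}

Consistency of the DUASE test for differences between layers follows from the
eigenvector equation for $\mA\mA^\intercal$ and a second moment bound on the
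entries of $\mA\mA^\intercal-\mP\mP^\intercal$. Replacing the second moment
bound by Hoeffding's inequality gives the uniform rate of estimation. Like the
theorems it proves, the argument concerns dense graphs and a known embedding
dimension. It does not provide the limiting distribution of the statistic, or
the validity of the bootstrap that \citet{baum2025} use for calibration and
assess by simulation.

\appendix
\section{Proofs}
\label{sec:proofs}

Besides Markov's inequality, we use two textbook results.
\begin{itemize}
\item \emph{Weyl's inequality} \citep[Corollary~III.2.6]{bhatia1997}: the
$d$-th largest eigenvalues of two real symmetric matrices $\mM$ and $\mM'$ of
the same size differ by at most $\norm{\mM-\mM'}$.
\item \emph{Hoeffding's inequality} \citep[Theorem~2]{hoeffding1963}: if $S$ is
a sum of at most $n$ independent centered random variables, each confined to an
interval of length $T$, then $\Prob(S^2>LnT^2)\le2e^{-2L}$ for all $L>0$.
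\end{itemize}
The function $s$ is a seminorm. For any $\mB\in\mathbb{R}^{d\times d}$, it
satisfies
\begin{equation}
\label{eq:s}
s(\mZ\mB)\le s(\mZ)\norm{\mB},\qquad
s(\mZ)^2\le\frac1K\sum_{k=1}^K\norm{\mZ^k-\bar{\mZ}}_F^2
\le\frac1K\norm{\mZ}_F^2 .
\end{equation}
Throughout, $n\ge8$ is such that~\eqref{eq:scale} holds. We put
$\sigma=\sigma_d(\mP)$ and define the event
\[
\mathcal{E}=\{\norm{\mG}_F\le\sigma^2/4\}.
\]

\subsection{Intermediate results}

\begin{lemma}
\label{lem:algebra}
On $\mathcal{E}$, the decomposition $\hX=\mX\mW+\mR$ in~\eqref{eq:identity} is
valid, $\mW$ is invertible, and
\[
\norm{\mR_u}\le2\sigma^{-3/2}\norm{\mG_u}\ \text{ for every row }u,
\qquad
\norm{\mW^{-1}}\le2\sigma^{-1/2}\norm{\mX}.
\]
\end{lemma}

\begin{proof}
Let $\tau=\sigma_d(\mA)$. Weyl's inequality for $\mA\mA^\intercal$ and
$\mP\mP^\intercal$ gives $\tau^2\ge3\sigma^2/4$. Hence $\mD$ is invertible and
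$\norm{\mU\mD^{-3/2}}=\tau^{-3/2}\le2\sigma^{-3/2}$, which proves the bound on
$\mR_u=\mG_u\mU\mD^{-3/2}$. Moreover $\norm{\mG}\le\sigma^2/4\le\tau^2/3$, so
$\norm{\mR}\le\tau^{1/2}/3$. Every unit vector $z\in\mathbb{R}^d$ therefore
satisfies
\[
\norm{\mX}\,\norm{\mW z}\ge\norm{\hX z}-\norm{\mR z}
\ge\tau^{1/2}-\tfrac13\tau^{1/2}\ge\tfrac12\sigma^{1/2},
\]
which proves the claims about $\mW$.
\end{proof}

\begin{lemma}
\label{lem:gram}
We have $\E\norm{\mG}_F^2\le4K^2T^2n^3$. Furthermore, for every $L\ge1$,
\[
\Prob\bigl(\norm{\mG}_{\tti}^2>4LKT^2n^2\bigr)\le2n^2K^2e^{-2L}.
\]
\end{lemma}

\begin{proof}
Index the rows of $\mA$ by layer and node. For $u=(k,i)$ and $v=(\ell,j)$,
\[
\mG_{u,v}=\sum_{m=1}^n\xi_m,\qquad
\xi_m=\sum_{t=1}^T\bigl(\mA^{k,t}_{i,m}\mA^{\ell,t}_{j,m}
-\mP^{k,t}_{i,m}\mP^{\ell,t}_{j,m}\bigr).
\]
Each $\xi_m$ lies in a fixed interval of length $T$ containing $0$. For the $K$
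entries of row $u$ with $j=i$, we use the trivial bound
$\mG_{u,v}^2\le n^2T^2$. For $j\ne i$, put
$S_{u,v}=\sum_{m\notin\{i,j\}}\xi_m$, so that
$\mG_{u,v}^2\le2S_{u,v}^2+8T^2$. As $n\ge8$, it follows that
\begin{equation}
\label{eq:row}
\norm{\mG_u}^2\le2KT^2n^2+2\sum_{v=(\ell,j):\,j\ne i}S_{u,v}^2 ,
\end{equation}
where the sum has fewer than $nK$ terms.

When $j\ne i$, the $2(n-2)$ pairs $\{i,m\}$ and $\{j,m\}$ with
$m\notin\{i,j\}$ are all distinct. The summands of $S_{u,v}$ are therefore
centered and independent, and $\E S_{u,v}^2\le nT^2$. Taking expectations
in~\eqref{eq:row} and summing over the $nK$ rows gives the first claim. By
Hoeffding's inequality and a union bound, all the $S_{u,v}^2$ are at most
$LnT^2$, except with probability at most $2n^2K^2e^{-2L}$. Substituting this
into~\eqref{eq:row} gives the second claim.
\end{proof}

The testing theorems use only the first claim of Lemma~\ref{lem:gram}, in the
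following form. For $r>0$, set
\[
\kappa=\frac{2b}{\sqrt a}\Bigl(\frac KT\Bigr)^{1/4},\qquad
\varepsilon_n(r)=\frac{64}{a^4n}+\frac{16}{a^3r^2}\sqrt{\frac TK}.
\]

\begin{corollary}
\label{cor:event}
With probability at least $1-\varepsilon_n(r)$, we have $\hX=\mX\mW+\mR$, where
$\mW$ is invertible, $\norm{\mW^{-1}}\le\kappa$ and $s(\mR)\le r$.
\end{corollary}

\begin{proof}
On $\mathcal{E}$, Lemma~\ref{lem:algebra} with~\eqref{eq:scale}
and~\eqref{eq:s} gives $\norm{\mW^{-1}}\le\kappa$ and
$s(\mR)^2\le4\norm{\mG}_F^2/(K\sigma^3)$. By Markov's inequality,
Lemma~\ref{lem:gram} and~\eqref{eq:scale}, the probability of failure is thus
at most
\[
\Prob\Bigl(\norm{\mG}_F^2>\frac{\sigma^4}{16}\Bigr)
+\Prob\Bigl(\norm{\mG}_F^2>\frac{K\sigma^3r^2}{4}\Bigr)
\le4K^2T^2n^3\Bigl(\frac{16}{\sigma^4}+\frac{4}{K\sigma^3r^2}\Bigr)
\le\varepsilon_n(r).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tti}}
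\label{sec:proof-tti}

\begin{proof}
Let $\mQ_n=\mW^{-1}$ on $\mathcal{E}$, and let $\mQ_n$ be the identity
otherwise. Take $L=(1+\gamma)\log n$, and let $n$ be so large that
$2K^2\le n^\gamma$ and $64L\le a^4n$. By Lemma~\ref{lem:gram}, the bound
$\norm{\mG}_{\tti}\le2nT\sqrt{KL}$ holds with probability at least
$1-2K^2n^{-2\gamma}\ge1-n^{-\gamma}$. When it does,
\[
\norm{\mG}_F\le\sqrt{nK}\,\norm{\mG}_{\tti}\le2KTn^{3/2}\sqrt L
\le\tfrac14a^2KTn^2\le\tfrac14\sigma^2,
\]
so $\mathcal{E}$ occurs. Then $\hX\mQ_n-\mX=\mR\mW^{-1}$, and
Lemma~\ref{lem:algebra} with~\eqref{eq:scale} yields
\[
\norm{\hX\mQ_n-\mX}_{\tti}
\le\frac{4\norm{\mX}\,\norm{\mG}_{\tti}}{\sigma^2}
\le\frac{8b}{a^2}\sqrt{\frac Ln}.
\]
The first inequality of the theorem bounds an average over layers by the
maximum.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:level}}
\label{sec:proof-level}

\begin{proof}
Under $H_0^n$ the blocks of $\mX\mW$ coincide, so $s(\mX\mW)=0$. On the event
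of Corollary~\ref{cor:event}, we thus have $s(\hX)\le s(\mR)\le r$. Hence, for
every $r>0$,
\begin{equation}
\label{eq:typeI}
\Prob\{s(\hX)>r\}\le\varepsilon_n(r).
\end{equation}
Taking $r=C\sqrt{\log n}$ gives
$\Prob(\psi_n>C)\le\varepsilon_n(C\sqrt{\log n})\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:power}}
\label{sec:proof-power}

\begin{proof}
On the event of Corollary~\ref{cor:event}, we have $\mX=(\hX-\mR)\mW^{-1}$, and
so $s(\mX)\le\kappa\{s(\hX)+r\}$ by~\eqref{eq:s}. Hence, for every $r>0$,
\begin{equation}
\label{eq:typeII}
\Prob\{s(\hX)\le r\}\le\varepsilon_n(r)
\qquad\text{whenever } s(\mX)>2\kappa r .
\end{equation}
For $r=C\sqrt{\log n}$, the condition holds for all large $n$ by hypothesis.
Therefore $\Prob(\psi_n\le C)\le\varepsilon_n(C\sqrt{\log n})\to0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:finite}}
\label{sec:proof-finite}

\begin{proof}
The bounds~\eqref{eq:typeI} and~\eqref{eq:typeII} hold for any $K$, $T$ and
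$d$. Apply them with $r=c\,(T/K)^{1/4}$, for which $2\kappa r=4bc/\sqrt a$ and
$\varepsilon_n(r)=64/(a^4n)+16/(a^3c^2)$.
\end{proof}

\end{document}
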